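\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\polylog}{polylog}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prob}{Problem}

\title{A short proof of Shao's theorem on quantum eigenvalue estimation\\
for diagonalizable matrices with real spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shao extended quantum phase estimation to diagonalizable matrices with real
eigenvalues by solving a differential equation numerically. We give a short proof
of his theorem in which no differential equation is approximated. The state that
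phase estimation needs is the exact solution of one block tridiagonal linear
system, built from the Cayley transform of the matrix. The inverse of this system
can be written in one line, and that line gives both the solution and the
condition number. Suppose we are given a circuit for the input state, a bound
$\rho\ge1$ on the eigenvalues and a bound $\kappa$ on the condition number of the
eigenbasis. For an $s$-sparse matrix and precision $\epsilon$, the cost is
$\tO(s\rho\kappa^2/\epsilon)$, which implies Shao's bound
$\tO(s\rho^2\kappa^2/\epsilon^2)$. A variant recovers his bound for sparse
matrices with complex eigenvalues, under his assumption that the input pairs each
eigenvector with its complex conjugate.
\end{abstract}

\section{Introduction}

Quantum phase estimation (QPE) \cite{Kitaev} takes a superposition of eigenvectors
of a unitary or Hermitian matrix and attaches to each one an estimate of its
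eigenvalue. When the eigenvectors are not orthogonal, this map is not an isometry,
and the usual circuit is unavailable. Shao \cite{Shao} posed the following problem
and solved it for real spectra with a quantum linear solver.

\begin{prob}\label{prob}
Let $M=E\Lambda E^{-1}$ be an $n\times n$ matrix, where
$\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_n)$ and $E$ has unit columns
$\ket{E_1},\dots,\ket{E_n}$. Let $\epsilon\in(0,1)$. From the state
$\ket\phi=\sum_j\beta_j\ket{E_j}$, prepare a state proportional to
$\sum_j\beta_j\ket{\tilde\lambda_j}\ket{E_j}$, where $\ket{\tilde\lambda_j}$
records $\lambda_j$ to within $\epsilon$.
\end{prob}

The last clause needs a definition. Take a register whose basis states are
labelled by numbers. We call a unit vector an \emph{$(\epsilon,\tau)$-estimate} of
$\lambda$ if its component on the labels farther than $\epsilon$ from $\lambda$
has norm at most $\tau$. In \cite[Appendix A]{Shao}, as in textbook QPE,
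$\ket{\tilde\lambda_j}$ is such an estimate with $\tau$ a small constant. A
stricter reading \cite{AK} asks for an output within distance $\delta$ of a state
with $\tau=0$. Our proof covers both readings.

Throughout, we are given numbers $\rho\ge\max(1,\max_j|\lambda_j|)$ and
$\kappa\ge\|E\|\|E^{-1}\|$. We are also given a circuit of cost $T_0$ that
prepares $\ket\phi$, and we may control and invert it. Following \cite{Shao},
$T(K,\delta,D)$ is the cost of solving a linear system of dimension $D$ and
condition number $K$ to precision $\delta$. It may also depend on how the matrix
is accessed, and constant factors in its arguments are suppressed. The notation
$\tO$ hides factors polylogarithmic in $n,s,\rho,\kappa,1/\epsilon,1/\delta$. It
counts a query to $M$ or a preparation of $\ket\phi$ as one step.

\subsection{Our results}

The main theorem of \cite{Shao} says that, for real eigenvalues,
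Problem~\ref{prob} can be solved in time
\begin{equation}\label{eq:shao}
O\!\left(T_0\cdot
T\!\left(\frac{\rho\kappa\log(\rho/\epsilon)}{\epsilon},\frac{\epsilon}{\rho},
\frac{n\rho\log(\rho/\epsilon)}{\epsilon}\right)
\cdot\frac{\rho\kappa\sqrt{\log(\rho/\epsilon)}}{\epsilon}\right),
\end{equation}
and in time $\tO(s\rho^2\kappa^2/\epsilon^2)$ if $M$ is $s$-sparse. Its proof
encodes a Taylor approximation of $e^{2\pi iMt}$ in a linear system and takes the
condition number of that system from \cite{BCOW}. It then bounds the accumulated
truncation error and removes the auxiliary Taylor terms by amplitude
amplification.

All of these steps can be dropped. Phase estimation does not need the exponential.
It needs only a known, well-behaved injection of the spectrum into the unit
circle. The Cayley transform $\lambda\mapsto(\rho+i\lambda)/(\rho-i\lambda)$ is
one, and its powers satisfy a recurrence that is linear in $\lambda$.

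\begin{thm}[Informal version of Theorem~\ref{thm:main} and Corollary~\ref{cor:T}]
If $M$ is diagonalizable with real eigenvalues, then Problem~\ref{prob} is solved
by one call to a linear solver and one Fourier transform. With estimates
understood as in \cite{Shao}, the solver call costs \eqref{eq:shao} without its
last factor. If $\|M\|>\rho$, this bound refers to a system with rescaled rows.
Without rescaling, the first argument of $T$ grows by a factor of at most
$\kappa$.
\end{thm}

\begin{thm}[Informal version of Theorem~\ref{thm:sparse}]
If $M$ is also $s$-sparse, the cost under either reading is
$\tO((\rho+s\|M\|_{\max})\kappa/\epsilon)$, and hence at most
$\tO(s\rho\kappa^2/\epsilon)$.
\end{thm}

Here $\|M\|_{\max}$ is the largest modulus of an entry. The proof consists of two
lemmas: a substitution that inverts the system, and a bound on a geometric sum.

Shao also treats complex eigenvalues for a special input, at cost
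$\tO(s\rho^3\kappa^6/\epsilon^3)$ for sparse matrices. The same recurrence, with a
boundary condition added, recovers this bound.

\begin{thm}[Informal version of Theorem~\ref{thm:complex}]
If $M$ is diagonalizable and $s$-sparse, and the input has the form
$\sum_j\beta_j\ket{E_j}\ket{\overline E_j}$, then estimates of the complex
eigenvalues can be attached in expected time $\tO(s\kappa^5(\rho/\epsilon)^{3/2})$.
\end{thm}

We do not revisit the separate algorithm of \cite{Shao} for normal matrices, or
its corollaries on listing all eigenvalues.

\subsection{Related works}

The plan of preparing a history state with a linear solver and then applying a
Fourier transform is Shao's. Three later papers are close to ours.

Shao and Liu \cite{SL} replace the Taylor series by a Fourier spectral method.
They already state the bound $\tO((\rho+s\|M\|_{\max})\kappa/\epsilon)$, with
estimates understood as in textbook QPE. Their proof needs a discretization error
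analysis and a separate, more technical estimate of the condition number.

Low and Su \cite{LS} obtain an exact history state of Chebyshev polynomials from a
generating function. The resulting clock states are cosines whose norms depend on
the eigenvalue, and they develop a new form of phase estimation for them. Their
estimation theorem takes one approximate eigenvector and returns a classical
number.

Alase and Karuvade \cite{AK} give the simplest earlier algorithm we know of. It
makes one solver call on a direct sum of resolvents and needs no Fourier
transform. It also allows Jordan blocks and some nonreal eigenvalues. The analysis
compares sums of resolvent amplitudes with integrals and tracks the discretization
errors. For a general input to Problem~\ref{prob}, under the stricter reading,
their bound grows as $\kappa^5/\delta^2$, so it does not give Shao's dependence on
$\kappa$. In our proof all clock states have exactly the same norm, and there is
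no discretization error to track.

Our ingredients are known. The Cayley step is the classical Crank--Nicolson rule.
It is the lowest diagonal Pad\'e approximant of the exponential, and Dong, Li and
Xue \cite{DLX} encode such approximants in quantum linear systems. Our weights are
a discrete B-spline window, and O'Brien and S\"underhauf \cite{OS} use B-spline
windows for ordinary QPE. Jennings et al.\ \cite{JKLW} prepare a Kaiser-windowed
history state through a linear system, to sample frequencies of normal matrices.
We add two observations. The Cayley step can be treated as exact by relabelling
the outcomes. Running it outward from the peak of the window builds the window
into the solution without worsening the bound on the condition number.

\subsection{Organization of the paper}

Section~\ref{sec:real} contains the whole proof of the main theorem.
Section~\ref{sec:complex} treats the extension to complex eigenvalues.
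Appendix~\ref{app} states the standard subroutines used to count gates.

\section{Diagonalizable matrices with real eigenvalues}\label{sec:real}

\subsection{Main idea}

Put $H=M/\rho$ and $H_\pm=I\pm iH$. Both $H_\pm$ are invertible because the
eigenvalues are real. The Cayley transform $U=H_-^{-1}H_+$ satisfies
\begin{equation}\label{eq:cayley}
U\ket{E_j}=e^{2i\theta_j}\ket{E_j},\qquad
\theta_j=\arctan(\lambda_j/\rho)\in[-\pi/4,\pi/4].
\end{equation}

Let $Q=2N+1$. A \emph{window} is a sequence $w=(w_t)_{|t|\le N}$ with
$w_{-t}=w_t$ and $w_0\ge w_1\ge\dots\ge w_N>0$. We want the state
$\sum_t w_t\ket t\,U^t\ket\phi$. For $w_t\equiv1$, this is the state to which
textbook QPE applies the inverse Fourier transform, with time centred at $0$.

With $g_t=w_t/w_{t-1}$, consider the following system in
$x_{-N},\dots,x_N\in\mathbb C^n$:
\begin{equation}\label{eq:system}
x_0=\ket\phi,\qquad
H_\mp\,x_{\pm t}-g_t\,H_\pm\,x_{\pm(t-1)}=0\qquad(t=1,\dots,N).
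\end{equation}
Call its matrix $A$. For $N=2$,
\[
A=\begin{pmatrix}
H_+&-g_2H_-\\
&H_+&-g_1H_-\\
&&I\\
&&-g_1H_+&H_-\\
&&&-g_2H_+&H_-
\end{pmatrix}.
\]

\begin{lem}\label{lem:system}
For every window, the solution of \eqref{eq:system} is
$x_t=(w_t/w_0)U^t\ket\phi$. Moreover, $\|A^{-1}\|\le\kappa Q$ and
$\|A\|\le3(1+\|M\|/\rho)$.
\end{lem}

\begin{proof}
For any right-hand side $b$, substituting outward from $t=0$ solves $Ax=b$:
\begin{equation}\label{eq:inverse}
x_{\pm t}=\frac{w_t}{w_0}\,U^{\pm t}\,b_0
+\sum_{u=1}^{t}\frac{w_t}{w_u}\,U^{\pm(t-u)}H_\mp^{-1}\,b_{\pm u}
\qquad(0\le t\le N).
\end{equation}
This gives the solution. For $0\le u\le t$ we have $w_t\le w_u$, and also
$|e^{2i\theta_j}|=1$ and $|1\mp i\lambda_j/\rho|\ge1$. So each coefficient in
\eqref{eq:inverse} has the form $EDE^{-1}$ with $D$ diagonal and $\|D\|\le1$. Thus
$A^{-1}$ is a $Q\times Q$ array of blocks of norm at most $\kappa$, and
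$\|A^{-1}\|\le\kappa Q$. Finally, $A$ has three block diagonals, and its blocks
have norm at most $1+\|H\|$.
\end{proof}

\subsection{Error analysis}

Since the solution is exact, only the usual tail of QPE has to be bounded. Given
$\tau\in(0,1)$, define
\begin{equation}\label{eq:window}
m=\lceil8\rho/\epsilon\rceil,\quad
r=\lceil2\log_2(m/\tau)\rceil,\quad N=rm,\qquad
\sum_{t}w_tz^t=(z^{-m}+\dots+z^m)^r.
\end{equation}
Then $Q=O\big(\frac\rho\epsilon\log\frac{2\rho}{\epsilon\tau}\big)$. The sequence
$w$ is even and positive for $|t|\le N$. It is a window by induction on $r$.
Indeed, if $a$ is even and nonincreasing in $|t|$, then
$a'_t=a_{t-m}+\dots+a_{t+m}$ satisfies $a'_t-a'_{t+1}=a_{t-m}-a_{t+m+1}\ge0$ for
$t\ge0$.

Let $\mathcal F^{-1}\ket t=Q^{-1/2}\sum_{|l|\le N}e^{-2\pi itl/Q}\ket l$ be the
inverse Fourier transform modulo $Q$. We give the basis state $\ket l$ the label
$\rho\tan(\pi l/Q)$.

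\begin{lem}\label{lem:tail}
Let $\lambda\in[-\rho,\rho]$ and $\theta=\arctan(\lambda/\rho)$. Then
\[
\ket{\tilde\lambda}:=\frac1{\|w\|}\,\mathcal F^{-1}\sum_tw_te^{2it\theta}\ket t
\]
is an $(\epsilon,\tau)$-estimate of $\lambda$.
\end{lem}

\begin{proof}
It is a unit vector. Put $y=\theta-\pi l/Q$, so that $|y|<3\pi/4$. By
\eqref{eq:window}, the amplitude of $\ket l$ is
\[
\frac1{\sqrt Q\,\|w\|}\left(\frac{\sin((2m+1)y)}{\sin y}\right)^r,
\qquad\text{where}\quad\sqrt Q\,\|w\|\ge\sum_tw_t=(2m+1)^r.
\]
If $|y|\le\epsilon/(4\rho)$, then $\theta$ and $\pi l/Q$ lie in $[-\pi/3,\pi/3]$.
There $\tan'\le4$, so the label of $\ket l$ is within $\epsilon$ of $\lambda$.
Otherwise $|\sin y|\ge\epsilon/(8\rho)\ge1/m$, and the amplitude has modulus at
most $2^{-r}$. The wrong labels therefore carry squared norm at most
$Q4^{-r}\le3rm4^{-r}\le3m2^{-r}\le\tau^2$.
\end{proof}

\subsection{Main results}

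\begin{algorithm}[H]
\caption{Estimating real eigenvalues}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $M$, $\ket\phi$, $\rho$, $\kappa$ and $\epsilon,\tau,\delta\in(0,1)$.
\STATE Prepare the normalized solution $\sum_t\ket t\,x_t$ of \eqref{eq:system},
with the window \eqref{eq:window}, to precision $\delta/2$.
\STATE Apply $\mathcal F^{-1}$ to the first register, to precision $\delta/2$.
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:main}
Let $M$ be diagonalizable with real eigenvalues. Algorithm~\ref{alg} solves one
system, of dimension $nQ$ and condition number at most $3(1+\|M\|/\rho)\kappa Q$.
When the solver succeeds, the output is within $\delta$ of the unit vector
\[
\ket\Psi\ \propto\ \sum_j\beta_j\ket{\tilde\lambda_j}\ket{E_j},
\]
where $\ket{\tilde\lambda_j}$ is an $(\epsilon,\tau)$-estimate of $\lambda_j$ that
depends only on $\lambda_j$. Moreover, $\ket\Psi$ is within $3\kappa\tau$ of a
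state of the same form with $(\epsilon,0)$-estimates.
\end{thm}

\begin{proof}
Lemma~\ref{lem:system} bounds the condition number. Together with
\eqref{eq:cayley}, it gives
\[
(\mathcal F^{-1}\otimes I)\sum_t\ket t\,x_t
=\frac{\|w\|}{w_0}\sum_j\beta_j\ket{\tilde\lambda_j}\ket{E_j},
\]
with $\ket{\tilde\lambda_j}$ as in Lemma~\ref{lem:tail}. This proves all but the
last sentence, which is needed only for the stricter reading.

For any vectors $v_j$ we have
$\sum_j\beta_jv_j\otimes\ket{E_j}=(I\otimes E)\sum_j\beta_jv_j\otimes\ket j$, so
\begin{equation}\label{eq:frame}
\frac{\|\beta\|}{\|E^{-1}\|}\min_j\|v_j\|
\le\Big\|\sum_j\beta_jv_j\otimes\ket{E_j}\Big\|
\le\|E\|\,\|\beta\|\max_j\|v_j\|.
\end{equation}
Deleting the wrong labels from $\ket{\tilde\lambda_j}$ and renormalizing moves it
by at most $\sqrt2\,\tau$. By \eqref{eq:frame}, the sum changes by a relative
error of at most $\sqrt2\,\kappa\tau$. Normalizing at most doubles this.
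\end{proof}

It remains to express the cost in the form \eqref{eq:shao}.

\begin{cor}\label{cor:T}
For real eigenvalues, the output in Theorem~\ref{thm:main} can be prepared in time
$O(T_0\,T(6\kappa Q,\delta/2,nQ))+\polylog(Q/\delta)$. The system solved is
\eqref{eq:system} if $\|M\|\le\rho$, and a row rescaling of it otherwise. Taking
$\tau$ and $\delta$ to be a small constant times $\epsilon/\rho$ proves the bound
\eqref{eq:shao}.
\end{cor}

\begin{proof}
For $\|M\|\le\rho$, this is Theorem~\ref{thm:main} and fact (F1) of
Appendix~\ref{app}. Otherwise, multiply each homogeneous equation of
\eqref{eq:system} by $P=(I+HH^\dagger)^{-1/2}$. The solution is unchanged. The
matrix $(P\ \ PH)$ has orthonormal rows, so $\|PH_\pm\|\le\sqrt2$. A block $C$ of
$A^{-1}$ stays the same or becomes $CP^{-1}$, and
$\|CP^{-1}\|^2\le\|C\|^2+\|CH\|^2\le2\kappa^2$, since $CH$ also has the form
$EDE^{-1}$ with $\|D\|\le1$. The new condition number is at most
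$3\sqrt2\cdot\sqrt2\,\kappa Q$.
\end{proof}

The rescaled system is dense in general, and it serves only to match the arguments
of $T$ in \eqref{eq:shao}. If the cost of the solver is linear in the condition
number, one can use \eqref{eq:system} as it stands. Since $\|M\|\le\kappa\rho$,
this loses a factor of at most $\kappa$, which the last factor of \eqref{eq:shao}
absorbs.

\subsection{Sparse matrices}

Suppose that $M$ has at most $s$ nonzero entries in each row and column, and that
oracles give their positions and values. No rescaling is used here. Any known
upper bound may stand in for $\|M\|_{\max}$, and $\kappa\rho$ is always one.

\begin{thm}\label{thm:sparse}
Let $M$ be $s$-sparse and diagonalizable with real eigenvalues. With probability
at least $1-\delta$, one can prepare a state within $\delta$ of a state
proportional to $\sum_j\beta_j\ket{\tilde\lambda_j}\ket{E_j}$, with
$(\epsilon,0)$-estimates, in time
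\[
\tO\big((\rho+s\|M\|_{\max})\,\kappa/\epsilon\big)\ \le\ \tO(s\rho\kappa^2/\epsilon).
\]
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:main} with precision $\delta/2$ and
$\tau=\delta/(6\kappa)$. We have $A=R\otimes I+S\otimes H$, where $R$ and $S$ are
tridiagonal with entries of modulus at most $1$. These entries can be computed in
time polynomial in $r$ and $\log m$, because expanding
$(1-z^{2m+1})^r(1-z)^{-r}$ gives
\[
w_t=\sum_{0\le k\le(t+N)/(2m+1)}(-1)^k\binom rk\binom{t+N-k(2m+1)+r-1}{r-1}.
\]
By (F2), $A$ has a block-encoding with normalization $O(1+s\|M\|_{\max}/\rho)$.
Now apply the solver (F3) with $\|A^{-1}\|\le\kappa Q=\tO(\kappa\rho/\epsilon)$.
\end{proof}

\section{Complex eigenvalues with a paired input}\label{sec:complex}

Now let the eigenvalues be $\lambda_j+i\mu_j$, of modulus at most $\rho$, and let
$\ket\phi=\sum_j\beta_j\ket{E_j}\ket{\overline E_j}$. As in \cite{Shao}, we use
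\[
K_1=\frac{M\otimes I+I\otimes\overline M}{2\rho},\qquad
K_2=\frac{M\otimes I-I\otimes\overline M}{2i\rho}.
\]
Both are diagonalized by $E\otimes\overline E$, whose condition number is at most
$\kappa^2$. On $\ket{E_j}\ket{\overline E_j}$ their eigenvalues are
$\lambda_j/\rho=\tan\theta_j$ and $\mu_j/\rho=\tan\psi_j$, with
$|\theta_j|,|\psi_j|\le\pi/4$.

On $\ket{E_j}\ket{\overline E_k}$ with $j\ne k$, the eigenvalues need not be real.
So neither Lemma~\ref{lem:system} nor the bound from \cite{BCOW} used in
\cite{Shao} applies directly. We control the growing modes by damping the
recurrence and requiring it to vanish at the far boundary.

Keep the notation \eqref{eq:window}. Let $\gamma=e^{-1/Q}$, $L\ge Q$ and
$G=\{0,\dots,L-1\}^2$, and let $e_1,e_2$ be the unit steps. Consider the
overdetermined system $Bx=b$ given by
\begin{equation}\label{eq:grid}
x_{(0,0)}=\ket\phi,\qquad
(I-iK_k)\,x_{v+e_k}-\gamma(I+iK_k)\,x_v=0\qquad(v\in G,\ k=1,2),
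\end{equation}
where $x_v$ means $0$ for $v\notin G$.

\begin{lem}\label{lem:grid}
For all $x$ we have $\|Bx\|\ge\sigma\|x\|$, where $\sigma=1/(3\kappa^2L^{3/2})$.
\end{lem}

\begin{proof}
Passing to the eigenbasis costs a factor $\kappa^2$ and replaces $K_1,K_2$ by
complex numbers $h_1,h_2$. Put $p_k=1-ih_k$, $q_k=\gamma(1+ih_k)$ and $y=Bx$.
Since $p_k+q_k/\gamma=2$, we have $\max(|p_k|,|q_k|)\ge\gamma\ge1/2$.

If $|q_k|\ge|p_k|$ for some $k$, then $|x_v|\le|x_{v+e_k}|+2|y_{v,k}|$, and we
iterate this until we leave $G$. Otherwise $|x_{v+e_k}|\le|x_v|+2|y_{v,k}|$ for
both $k$, and we iterate back to the origin, where $x_{(0,0)}$ is an entry of $y$.
In both cases $|x_v|$ is at most twice the sum of the moduli of at most $2L$
distinct entries of $y$. So $|x_v|\le2\sqrt{2L}\,\|y\|$, and summing squares over
$G$ gives $\|x\|\le3L^{3/2}\|y\|$.
\end{proof}

\begin{thm}\label{thm:complex}
Let $M$ be $s$-sparse and diagonalizable, and let the input be
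$\sum_j\beta_j\ket{E_j}\ket{\overline E_j}$. A state proportional to
$\sum_j\beta_j\ket{\tilde\lambda_j}\ket{\tilde\mu_j}\ket{E_j}\ket{\overline E_j}$,
with $(\epsilon,0)$-estimates of $\lambda_j$ and $\mu_j$, can be prepared to trace
distance $\delta$ in expected time $\tO(s\kappa^5(\rho/\epsilon)^{3/2})$.
\end{thm}

\begin{proof}
Take $\tau=\delta/(12\kappa^2)$. We first prepare the damped history
\[
x^*_v=\gamma^{v_1+v_2}\sum_j\beta_je^{2i(v_1\theta_j+v_2\psi_j)}
\ket{E_j}\ket{\overline E_j},\qquad v\in G.
\]
It has $\|x^*\|\ge1$. It satisfies all of \eqref{eq:grid} except the $2L$
equations that leave $G$, and each of those has residual at most
$\sqrt2\,\kappa^2\gamma^L$. Hence $\|Bx^*-b\|\le2\sqrt L\,\kappa^2\gamma^L$.

To get a square system, we use the augmented matrix
$\widehat B=\left(\begin{smallmatrix}\sigma I&B\\B^\dagger&0\end{smallmatrix}\right)$
of least squares \cite{Bjorck}. Its eigenvalues are $\sigma$ and
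$\sigma/2\pm\sqrt{\sigma^2/4+\zeta^2}$, where $\zeta$ runs over the singular
values of $B$. Lemma~\ref{lem:grid} gives $\zeta\ge\sigma$, so
$\|\widehat B^{-1}\|\le2/\sigma$. Since $\widehat B(0,x^*)=(Bx^*,0)$,
\[
\|\widehat B^{-1}(b,0)-(0,x^*)\|\le12\kappa^4L^2e^{-L/Q}.
\]
For any $\eta\in(0,1)$, some $L=O(Q\log(Q\kappa/\eta))$ makes this at most $\eta$.
By (F2), $\widehat B$ has a block-encoding with normalization $O(s\kappa)$. So
(F3) prepares $x^*/\|x^*\|$ with error $O(\eta)$ in time
$\tO(s\kappa^3L^{3/2})\polylog(1/\eta)$.

Next we replace the damping by the window. Let $f(t)=\gamma^{-t}w_{t-N}/(e\,w_0)$
for $0\le t<Q$, and $f(t)=0$ for $t\ge Q$. Then $0\le f\le1$. Set a flag qubit
with amplitude $f(v_1)f(v_2)$ and postselect on it. Subtract $N$ from both clocks
and apply $\mathcal F^{-1}$ to each. This turns $x^*$ into a state of the required
form, whose registers are the $(\epsilon,\tau)$-estimates of Lemma~\ref{lem:tail}
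times the phases $e^{2iN\theta_j}$ and $e^{2iN\psi_j}$. As in
Theorem~\ref{thm:main}, this state is within $6\kappa^2\tau=\delta/2$ of one with
$(\epsilon,0)$-estimates.

It remains to bound the success probability. Before the postselection, the clock
vector attached to each $j$ has norm $\sum_{t<L}\gamma^{2t}\le Q$. Afterwards it
has norm
\[
\frac{\|w\|^2}{e^2w_0^2}\ge\frac{(2m+1)^2}{e^2Q}\ge\frac{Q}{e^2r^2},
\]
because $\|w\|^2\ge(2m+1)^{2r}/Q$, $w_0\le(2m+1)^{r-1}$ and $Q\le r(2m+1)$. By
\eqref{eq:frame} for $E\otimes\overline E$, the success amplitude on
$x^*/\|x^*\|$ is at least $a=1/(e^2r^2\kappa^2)$. Choose $\eta$ to be a small
constant times $\delta a^2$, and implement the other gates to the same accuracy.
The actual success amplitude is then $\Omega(a)$, and the postselected state has
error $O(\eta/a^2)\le\delta/2$. Amplitude amplification (F4) takes
$O(1/a)=\tO(\kappa^2)$ rounds in expectation, and $L=\tO(\rho/\epsilon)$.
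\end{proof}

\section{Conclusions}

For a diagonalizable matrix with real spectrum, the windowed phase estimation
state of its Cayley transform is the exact solution of a linear system with an
explicit inverse. Shao's main theorem follows from this and a bound on a geometric
sum. Our treatment of complex eigenvalues keeps Shao's assumption on the input,
and we have not tried to optimize its exponents.

\appendix

\section{Standard subroutines}\label{app}

A block-encoding of $A$ with normalization $\alpha$ is a unitary whose top left
block is $A/\alpha$. We use the following general facts. None of them concerns
eigenvalues of non-normal matrices.

\begin{itemize}
\item[(F1)] The Fourier transform modulo any $Q$ can be implemented to precision
$\delta$ with $\polylog(Q/\delta)$ gates \cite{Kitaev}.

\item[(F2)] A $d$-sparse matrix with entries of modulus at most $c$ has a
block-encoding with normalization $dc$. It uses $O(1)$ oracle calls, and a number
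of gates polylogarithmic in the dimension and the inverse precision.
Block-encodings can be combined into tensor products, where normalizations
multiply, and into sums, where they add \cite{GSLW}.

\item[(F3)] Suppose we have a block-encoding of an invertible $A$ with
normalization $\alpha$, a number $\nu\ge\|A^{-1}\|$, and a circuit for $\ket b$.
With probability at least $1-\delta$, one can prepare a state within $\delta$ of
$A^{-1}\ket b/\|A^{-1}\ket b\|$. This takes
$O(\alpha\nu\polylog(\alpha\nu/\delta))$ controlled calls to the two circuits and
their inverses. The number of other gates is larger by a factor at most polynomial
in the number of qubits. A block-encoding error polynomially small in
$\delta/(\alpha\nu)$ is tolerated \cite[Theorem 30]{CGJ}.

\item[(F4)] If a circuit sets a flag with amplitude at least $a$, the state
conditioned on the flag can be prepared with an expected $O(1/a)$ uses of the
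circuit and its inverse \cite{BHMT}.
\end{itemize}

\end{document}
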